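\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Perturbed Local Embedding:\\ the Exact Privacy Value of a Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client in vertical federated learning can perturb every layer of its local embedding. In the VAFL method of Chen, Jin, Sun and Yin, the hidden layers receive uniform noise for the sake of smoothness, and only the Gaussian noise of the last layer is credited with privacy. We ask how much privacy the hidden noise supplies. For arbitrary noise laws and at every depth, we show that the largest Fisher information that a Lipschitz embedding can leak about its input is given exactly by a scalar recursion. For Laplace noise, the same recursion gives the exact R\'enyi privacy at every order and every sensitivity. For the noise of VAFL, we find the smallest detectable change of input up to universal constants, at every depth and width. The Gaussian layer acts as a cap on the width, and the uniform noise takes full effect after about $\log_2\log_2(\text{width})$ layers.
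\end{abstract}

\section{Introduction}

In vertical federated learning (FL), several clients hold different features of the same subjects. Each client passes its features through a local network and uploads the resulting embedding to a server. The embedding must be randomized if the server is not to learn the features from it.

Chen, Jin, Sun and Yin \cite{vafl} proposed a \emph{perturbed local embedding} with a random neuron in every layer. The noise is uniform in the hidden layers and Gaussian in the last one. Their privacy analysis rests on the last layer alone. The hidden noise appears there only as an extra term in the sensitivity, so it counts against privacy.

This raises a question: \emph{how much privacy does a hidden random neuron provide?} If the layers were identity maps, the noise variances would add. But a wide nonlinear layer can partly remove non-Gaussian noise while passing on the signal, and a high-dimensional cube is almost disjoint from some very small translates of itself. So it is not clear that uniform noise helps at all. We determine exactly how much noise a Lipschitz layer can remove.

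\subsection{Prior art}
The related work falls into three groups.

\noindent{\bf Privacy of embeddings.}
Cacace-Soret, Murakami and Echizen \cite{cacace} review the guarantees of split vertical FL, including VAFL, and calibrate Gaussian noise on the released embeddings. Fisher information was proposed as a measure of leakage in \cite{hannun}, and was used to bound the invertibility of embeddings in \cite{maeng}. These analyses concern noise added at the output.

\noindent{\bf Privacy amplification by iteration.}
The closest work is that of Feldman, Mironov, Talwar and Thakurta \cite{fmtt}, who bound the R\'enyi divergence after a sequence of noisy contractions; see also \cite{balle,at}. For Gaussian noise such bounds are sharp, and Bok, Su and Altschuler \cite{bok} obtain them in Gaussian differential privacy (GDP) \cite{drs}. These arguments divide the input shift among the steps, and charge each step the divergence between the noise and a translate of it. For small shifts, a step is thus credited with the inverse Fisher information of its noise. A uniform step gets no credit. Altschuler and Chewi \cite[Section 5.3]{ac} meet the same quantity for sums of i.i.d.\ vectors, and conjecture that the covariance is the right one for such sums. We know of no exact formula for nonlinear maps and non-Gaussian noise.

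\noindent{\bf Integration by parts.}
Our upper bounds use a discrete-time derivative formula of Bismut type \cite{el}. Weights that vanish at the edge of a non-smooth law appear in \cite{bally}. Variational formulas and Stein kernels have been used to bound the Fisher information of sums \cite{abbn,cfp} and of nonlinear statistics \cite{dung}. We pass from a derivative bound to R\'enyi divergence by an interpolation of the kind introduced by Wang \cite{wang}. What we add is the optimal choice of weights for a Lipschitz network, and networks that show it to be optimal.

\subsection{This work}
The answer has three parts.

1. An \emph{exact recursion} for the worst-case Fisher information, for arbitrary noise laws, Lipschitz constants and depth (Theorems \ref{thm:fisher} and \ref{thm:attain}). Already at depth two, nonlinear layers leak strictly more than affine ones, unless the hidden noise is Gaussian or constant. At large depth, a layer can be worth much less than its variance (Theorem \ref{thm:deep}).

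2. The \emph{exact R\'enyi privacy} of Laplace random neurons, for every order, sensitivity and depth (Theorem \ref{thm:renyi}). It improves the width-independent bound from \cite{fmtt} by a factor that tends to two.

3. A \emph{depth--width trade-off} for the noise of VAFL, tight up to universal constants (Theorem \ref{thm:width}), and an explicit approximate GDP guarantee supplied by its hidden layers (Theorem \ref{thm:gdp}).

\section{Perturbed local embedding}
This section fixes the model and introduces the map that drives the recursion.

\subsection{Problem statement}
As in \cite{vafl}, a client with feature vector $x$ computes
\begin{equation}
u_0=x,\qquad u_l=\sigma_l(w_lu_{l-1}+b_l+Z_l),\quad l=1,\ldots,L,
\end{equation}
and uploads $h=u_L$. Each $\sigma_l$ is a Lipschitz map between Euclidean spaces, so pooling is allowed. The weights are fixed. Write $P_x$ for the law of $h$. Put $\sigma_0=\mathrm{id}$ and $f_l=w_l\sigma_{l-1}(\cdot)+b_l$. The noisy pre-activations satisfy
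\begin{equation}\label{eq:chain}
X_0=x,\qquad X_l=f_l(X_{l-1})+Z_l\in\RR^{d_l},\qquad h=\sigma_L(X_L).
\end{equation}

\begin{assumption}\label{as:lip}
The map $f_l$ is $\kappa_l$-Lipschitz, where $\kappa_l>0$. All coordinates of $Z_1,\ldots,Z_L$ are independent, and those of $Z_l$ have law $\nu_l$.
\end{assumption}

Given $L$, $\{\kappa_l\}$ and $\{\nu_l\}$, we write $\sup_h$ for the supremum over all embeddings, of all widths, that satisfy Assumption \ref{as:lip}.

We use three measures of privacy. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the \emph{Fisher leakage} is
\begin{equation}
\cI(h):=\sup_{x\neq x'}\frac{4H^2(P_x,P_{x'})}{\|x-x'\|^2}.
\end{equation}
For a regular family, this is the largest eigenvalue of the Fisher information matrix, maximized over $x$. It equals $1/R$ for the Gaussian mechanism $\cN(x,RI)$, and it controls total variation because $\TV\le H$. The second measure is the R\'enyi divergence $\mathsf D_q$ of order $q>1$. The third is the trade-off function $T(P,Q)(\alpha)$, the least type II error among tests with type I error at most $\alpha$. The property $\mu$-GDP means $T\ge G_\mu$, where $G_\mu(\alpha):=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ and $\Phi$ is the standard normal distribution function. We set $G_\mu=0$ on $[1,\infty)$.

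\subsection{The transfer map of a random neuron}
Let $\cC$ be the set of smooth functions $\psi:\RR\to\RR$ whose derivative has compact support.

\begin{definition}
For a law $\nu$ on $\RR$, $Z\sim\nu$ and $R\ge0$, define
\begin{equation}\label{eq:gamma}
\Gamma_\nu(R):=\inf\big\{\EE\psi(Z)^2+R\,\EE\psi'(Z)^2:\ \psi\in\cC,\ \EE\psi'(Z)=1\big\}.
\end{equation}
The \emph{equivalent variance} $R_0$ is given by the backward recursion
\begin{equation}\label{eq:rec}
R_L=0,\qquad R_{l-1}=\Gamma_{\nu_l}(R_l)/\kappa_l^2,\quad l=L,\ldots,1.
\end{equation}
\end{definition}

One may think of $\psi$ as a denoiser with unit average gain. The first term in \eqref{eq:gamma} is the noise that it lets through. The second is the noise of the later layers, magnified because $\psi$ must be scaled down to meet the Lipschitz constraint.

The function
\begin{equation}\label{eq:gain}
\Gamma_\nu(R)-R=\inf\big\{\EE\psi^2+R\,\EE(\psi'-1)^2:\ \psi\in\cC,\ \EE\psi'=1\big\}
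\end{equation}
is an infimum of nonnegative nondecreasing affine functions of $R$. It is therefore nonnegative, nondecreasing, concave and continuous on $[0,\infty)$. Its value at $0$ is the inverse Fisher information of $\nu$, in Huber's variational form \cite[Chapter 4]{huber}. Thus the credit given by the earlier arguments is the smallest value of \eqref{eq:gain}.

\begin{proposition}\label{prop:forms}
For the Gaussian law, the uniform law, and the Laplace law with density $e^{-|z|/\beta}/(2\beta)$,
\begin{subequations}
\begin{align}
\Gamma_{\cN(0,c^2)}(R)&=R+c^2,\\
\Gamma_{\mathcal U[-\omega,\omega]}(R)&=\omega\sqrt R\,\coth\big(\omega/\sqrt R\big)\qquad(\text{with value $0$ at $R=0$}),\label{eq:unif}\\
\Gamma_{\mathrm{Lap}(\beta)}(R)&=\tfrac14\big(\sqrt R+\sqrt{R+4\beta^2}\big)^2.\label{eq:lap}
\end{align}
\end{subequations}
\end{proposition}

\section{Privacy analysis}
We treat arbitrary noise first, then Laplace noise, and then large depth. All proofs are in the supplementary materials.

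\subsection{Privacy under arbitrary noise}

\begin{theorem}\label{thm:fisher}
For every depth $L$, all $\kappa_1,\ldots,\kappa_L>0$ and all laws $\nu_1,\ldots,\nu_L$,
\begin{equation}
\sup_h\,\cI(h)=1/R_0,
\end{equation}
where $1/0=\infty$.
\end{theorem}

No density or moment condition is needed. The lower bound comes from a stronger fact: the worst embeddings simulate a Gaussian mechanism.

\begin{theorem}\label{thm:attain}
For every $\varepsilon>0$ there are $\tilde R\le R_0+\varepsilon$ and a sequence of embeddings satisfying Assumption \ref{as:lip}, with scalar input and output, along which $P_x$ converges weakly to $\cN(x,\tilde R)$ for every $x\in\RR$.
\end{theorem}

These embeddings are nonlinear, and in general they have to be.

\begin{proposition}\label{prop:affine}
Let $L=2$, $\kappa_1=\kappa_2=1$ and $\nu_2=\cN(0,c^2)$ with $c>0$. If $\nu_1$ is neither Gaussian nor a point mass, then the supremum of $\cI(h)$ over embeddings with affine $f_2$ is strictly smaller than $1/R_0$.
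\end{proposition}

\subsection{Privacy under Laplace and Gaussian noise}
Fisher leakage describes nearby inputs. For Laplace neurons, the recursion is exact at every distance.

\begin{theorem}\label{thm:renyi}
Suppose that each $\nu_l$ is a Laplace or a Gaussian law, of any positive scale. Then for all $q>1$ and $\Delta>0$,
\begin{equation}
\sup_h\ \sup_{\|x-x'\|\le\Delta}\mathsf D_q(P_x\,\|\,P_{x'})=\frac{q\Delta^2}{2R_0}.
\end{equation}
\end{theorem}

For $L$ layers with noise $\mathrm{Lap}(\beta)$ and $\kappa_l=1$, the width-independent bound from \cite{fmtt} has $L\beta^2$ in place of $R_0$. By \eqref{eq:lap}, $R_0$ is strictly larger for every $L\ge2$, and $R_0/L\to2\beta^2$.

\subsection{Privacy under large depth}
Let $p$ be the density of the absolutely continuous part of $\nu$. Call two points equivalent if $1/p$ is integrable between them. The classes are intervals. Summing over the classes $I$ of positive length, define
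\begin{equation}
\sigma_*^2(\nu):=\sum_I\ \min_{m\in\RR}\int_I(z-m)^2\,d\nu(z).
\end{equation}
Local integrability of $1/p$ is familiar from Hamza's closability condition for Dirichlet forms \cite[Section 3.1]{fot}.

\begin{theorem}\label{thm:deep}
Let $\kappa_l=1$ for all $l$. Let every hidden layer have the same law $\nu$, of finite variance, and let $\nu_L=\cN(0,c^2)$ with $c>0$. Then $R_0/L\to\sigma_*^2(\nu)$ as $L\to\infty$.
\end{theorem}

A deep embedding therefore keeps the variance within classes and can remove the variance between them. Uniform and Laplace laws live on one class and keep their whole variance. Discrete laws keep none. The analytic density $z^2e^{-z^2/2}/\sqrt{2\pi}$ has variance $3$, but its zero splits it into two classes, and $\sigma_*^2=3-8/\pi\approx0.45$.

\section{Uniform random neurons: Trading depth against width}
We now specialize to the noise of \cite{vafl}. The following assumption is used only for the results of this section.

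\begin{assumption}\label{as:unif}
All $\kappa_l=1$. The $n:=L-1\ge1$ hidden layers have law $\mathcal U[-\omega,\omega]$, with variance $c_1^2=\omega^2/3$. The last layer has law $\cN(0,c^2)$ with $c\ge0$.
\end{assumption}

\subsection{The smallest detectable change}
If $c=0$, then \eqref{eq:unif} gives $R_0=0$. So uniform noise alone gives no width-independent privacy, at any depth. To describe finite widths, let $\Delta_*$ be the infimum of $\|x-x'\|$ over all embeddings with $d_1,\ldots,d_n\le d$ and all inputs with $\TV(P_x,P_{x'})\ge1/2$.

\begin{theorem}\label{thm:width}
Under Assumptions \ref{as:lip} and \ref{as:unif}, let $d\ge2$ and $0\le c\le\omega/2$. Put $D:=\min\{d,\omega/c\}$ and
\begin{equation}
\rho:=D^{-2^{-n}}+\sqrt{(n-\log_2\log_2D)_+}.
\end{equation}
Then $\omega\rho/5\le\Delta_*\le100\,\omega\rho$. The upper bound is achieved by networks built from affine maps, ReLU and max-pooling.
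\end{theorem}

Up to constants, a Gaussian last layer of size $c$ has the same effect as limiting the width to $\omega/c$. Each hidden layer takes a square root of the advantage that width gives the attacker. After $\log_2\log_2D$ layers that advantage is bounded, and the noise starts to accumulate at the usual square-root rate.

\subsection{Gaussian differential privacy}
In exact GDP the hidden layers give no gain. For the scalar identity network with $c>0$, the tail of $h$ satisfies $\Phi^{-1}(P_x(h>t))=(x+n\omega-t)/c+o(1)$ as $t\to\infty$. Inputs at distance $\Delta$ therefore force $\mu\ge\Delta/c$. This obstruction disappears once an exponentially small error is allowed.

\begin{theorem}\label{thm:gdp}
Under Assumptions \ref{as:lip} and \ref{as:unif}, let $c>0$, $\Delta>0$ and $0<\gamma\le1/2$. For all widths, all $\|x-x'\|\le\Delta$ and all $\alpha\in[0,1]$,
\begin{equation}
T(P_x,P_{x'})(\alpha)\ge G_\mu(\alpha+\delta)-\delta,\qquad
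\mu=\frac{\sqrt{\pi/3}}{1-\gamma}\cdot\frac{\Delta}{c_1\sqrt n},\qquad
\delta=\frac{\Delta}{\gamma nc}\,e^{-\gamma^2n/2}.
\end{equation}
\end{theorem}

Here $\sqrt{\pi/3}<1.024$, and Gaussian hidden noise of the same variance would give $\mu=\Delta/\sqrt{c^2+nc_1^2}$. In Theorem \ref{thm:gdp}, the parameter $\mu$ comes entirely from the noise that was introduced for smoothness. The Gaussian layer affects only $\delta$.

\section{Numerical values and remarks}

\noindent\textbf{Values of the recursion.}
Take $\omega=1$ and $c=10^{-8}$ in Assumption \ref{as:unif}. The last layer alone has equivalent variance $10^{-16}$. With $n=1,\ldots,7$ hidden layers, $R_0$ is approximately
\[
10^{-8},\quad10^{-4},\quad10^{-2},\quad0.10,\quad0.32,\quad0.60,\quad0.90.
\]
For $L=1,\ldots,4$ layers with noise $\mathrm{Lap}(1)$ and $\kappa_l=1$, it is approximately $1$, $2.62$, $4.39$ and $6.23$.

\noindent\textbf{Scope.}
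The results concern one upload with fixed weights. Repeated uploads can be handled by composition when the weights depend only on public information and earlier uploads. Leakage through weights trained directly on the private features is not covered. The exact constants are suprema over all widths and all Lipschitz activations, and a restricted architecture may leak less. For uniform noise, we have not determined the exact trade-off function at a finite depth.

\begin{thebibliography}{99}\small
\bibitem{ac} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem{at} J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem{abbn} S. Artstein, K. Ball, F. Barthe and A. Naor. On the rate of convergence in the entropic central limit theorem. \emph{Probab. Theory Related Fields} 129, 2004.
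\bibitem{balle} B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. \emph{NeurIPS}, 2019.
\bibitem{bally} V. Bally, M.-P. Bavouzet and M. Messaoud. Integration by parts formula for locally smooth laws and applications to sensitivity computations. \emph{Ann. Appl. Probab.} 17, 2007.
\bibitem{birrell} J. Birrell, P. Dupuis, M. Katsoulakis, L. Rey-Bellet and J. Wang. Variational representations and neural network estimation of R\'enyi divergences. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{bok} J. Bok, W. Su and J. M. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.
\bibitem{cacace} M. Cacace-Soret, T. Murakami and I. Echizen. Understanding differential privacy guarantees in split vertical federated learning. arXiv:2612.34091, 2026.
\bibitem{vafl} T. Chen, X. Jin, Y. Sun and W. Yin. VAFL: a method of vertical asynchronous federated learning. arXiv:2007.06081, 2020.
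\bibitem{cfp} T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707, 2017.
\bibitem{drs} J. Dong, A. Roth and W. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{dung} N. T. Dung. Rates of Fisher information convergence in the central limit theorem for nonlinear statistics. arXiv:2205.14446, 2022.
\bibitem{el} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{fmtt} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem{fot} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, 1994.
\bibitem{hannun} A. Hannun, C. Guo and L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. \emph{UAI}, 2021.
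\bibitem{huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{maeng} K. Maeng, C. Guo, S. Kariyappa and G. E. Suh. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. \emph{NeurIPS}, 2023.
\bibitem{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary materials}\end{center}

Appendix \ref{sec:lemmas} contains four lemmas. The remaining appendices prove the results of the main text.

\section{Supporting lemmas}\label{sec:lemmas}

Let $C_b^1$ denote the bounded $C^1$ functions with bounded gradient. Let $\cF_l$ be the $\sigma$-algebra generated by $Z_1,\ldots,Z_l$. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product.

We use the variational formulas
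\begin{align}
H^2(P,Q)&=\sup_{\inf\phi>-1}\Big\{\EE_Q\frac{\phi}{1+\phi}-\EE_P\phi\Big\},\label{eq:varH}\\
\tfrac1q\,\mathsf D_q(P\|Q)&=\sup_\phi\Big\{\tfrac1{q-1}\log\EE_Pe^{(q-1)\phi}-\tfrac1q\log\EE_Qe^{q\phi}\Big\},\label{eq:varD}
\end{align}
where $\phi$ ranges over bounded Borel functions. The first follows by pointwise optimization. The second is the duality in H\"older's inequality; see \cite{birrell}. A Borel function with values in a compact interval is a $(P+Q)$-a.e.\ limit of $C_b^1$ functions with values in that interval. So it suffices to use $\phi\in C_b^1$, both here and for $\TV$ and $T$. In particular, $H$ and $\mathsf D_q$ are weakly lower semicontinuous.

When bounding leakage from above, we make two reductions. By post-processing, we take $h=X_L$. We also take every $f_l$ to be $C^1$. Indeed, mollifying the $f_l$ preserves the constants $\kappa_l$ and changes each $X_k$ by a uniformly small amount, so inequalities between expectations of $C_b^1$ functions pass to the limit.

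Call $(\tau,s)$ a \emph{Stein pair} for $\nu$ if $\tau,s\in L^2(\nu)$ and
\begin{equation}\label{eq:stein}
\EE[\tau(Z)\psi'(Z)]=\EE[s(Z)\psi(Z)]\qquad\text{for all }\psi\in\cC.
\end{equation}
By truncation and mollification, \eqref{eq:stein} then holds for all $\psi\in C_b^1$. Taking $\psi=1$ gives $\EE s=0$.

\begin{lemma}\label{lem:dual}
Suppose $\Gamma:=\Gamma_\nu(R)>0$. There are $a,s$ such that $(1-a,s)$ is a Stein pair and
\begin{equation}\label{eq:dual}
\EE s^2+\EE a^2/R=1/\Gamma,\qquad \EE a=R/\Gamma.
\end{equation}
If $R=0$, then $a=0$, and $a^2/R$ is read as $0$.
\end{lemma}

\begin{proof}
Let $R>0$. Give $L^2(\nu)\oplus L^2(\nu)$ the squared norm $\EE g^2+R\,\EE g_1^2$, and let $\mathcal H$ be the closure of $\{(\psi,\psi'):\psi\in\cC\}$. By \eqref{eq:gamma}, the functional $(g,g_1)\mapsto\EE g_1$ has squared norm $1/\Gamma$ on $\mathcal H$. Let $(s,s_1)\in\mathcal H$ represent it, and put $a=Rs_1$. Then $\EE\psi'=\EE s\psi+\EE a\psi'$ for $\psi\in\cC$, which is \eqref{eq:stein}. Evaluating the functional at $(s,s_1)$ gives $\EE s_1=\EE s^2+R\,\EE s_1^2=1/\Gamma$, which is \eqref{eq:dual}.

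If $R=0$, the functional $\psi\mapsto\EE\psi'$ has squared norm $1/\Gamma$ with respect to $L^2(\nu)$. Let $s$ represent it.
\end{proof}

The next lemma follows an infinitesimal change of the input through the network. Each layer converts part of the change into a score and passes on the rest.

\begin{lemma}\label{lem:score}
Let $(\tau_l,s_l)$ be Stein pairs for $\nu_l$, and let $W_l\in\RR^{d_l}$ be square-integrable and $\cF_{l-1}$-measurable. Given $x$ and a direction $v$, put $V_0=v$, $S_0=0$, and
\[
U_l=Jf_l(X_{l-1})V_{l-1},\qquad V_l=U_l-\tau_l(Z_l)\odot W_l,\qquad S_l=S_{l-1}+\langle s_l(Z_l),W_l\rangle,
\]
where $Jf_l$ is the Jacobian. Then for every $k$ and $\phi\in C_b^1$, the derivative in $x$ along $v$ satisfies
\begin{equation}\label{eq:score}
\partial_v\EE\phi(X_k)=\EE\big[\phi(X_k)S_k+\langle\nabla\phi(X_k),V_k\rangle\big].
\end{equation}
\end{lemma}

\begin{proof}
Since $Z_l$ is independent of $W_l$, all of $U_l,V_l,S_l$ are square-integrable. The case $k=0$ is trivial. For $k\ge1$, apply the case $k-1$ to $g(z)=\EE\phi(f_k(z)+Z_k)$, which lies in $C_b^1$. This gives
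\[
\partial_v\EE\phi(X_k)=\EE\big[\phi(X_k)S_{k-1}+\langle\nabla\phi(X_k),U_k\rangle\big].
\]
Write $U_k=V_k+\tau_k(Z_k)\odot W_k$. Conditionally on all the noise except $Z_{k,i}$, identity \eqref{eq:stein} gives
\[
\EE[\partial_i\phi(X_k)\,\tau_k(Z_{k,i})W_{k,i}]=\EE[\phi(X_k)\,s_k(Z_{k,i})W_{k,i}].
\]
Summing over $i$ proves \eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:div}
Fix $x,x'$ and $K\ge0$, and put $v=x'-x$. Suppose that at each input $x+tv$, $t\in[0,1]$, there is a random variable $S$ with $\partial_v\EE\phi(X_L)=\EE[\phi(X_L)S]$ for all $\phi\in C_b^1$.

(i) If always $\EE S^2\le K$, then $H^2(P_x,P_{x'})\le K/4$.

(ii) If always $\EE e^{\lambda S}\le e^{\lambda^2K/2}$ for all $\lambda\in\RR$, then $\mathsf D_q(P_x\|P_{x'})\le qK/2$ for all $q>1$.
\end{lemma}

\begin{proof}
Write $\EE_t$ for expectation at the input $x+tv$.

(i) Let $\inf\phi>-1$ and $\phi_t=\phi/(1+t\phi)$, so that $\partial_t\phi_t=-\phi_t^2$. Then
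\[
\tfrac{d}{dt}\EE_t\phi_t=\EE_t[\phi_tS-\phi_t^2]\le\EE_tS^2/4\le K/4.
\]
Integrate over $[0,1]$ and use \eqref{eq:varH}.

(ii) Put $r=q-1+t$, $N(t)=r^{-1}\log\EE_te^{r\phi}$ and $g=e^{r\phi}/\EE_te^{r\phi}$. Then
\[
N'(t)=r^{-2}\big(\EE_t[g\log g]+r\,\EE_t[gS]\big)\ge-r^{-2}\log\EE_te^{-rS}\ge-K/2,
\]
where the first inequality is the Gibbs variational principle. Hence $N(0)-N(1)\le K/2$, and \eqref{eq:varD} applies.
\end{proof}

The last lemma builds the worst layers. In a wide layer, the Lipschitz constraint restricts only the mean square of $\psi'$. Let $e=(1,\ldots,1)/\sqrt d\in\RR^d$.

\begin{lemma}\label{lem:layer}
Let $\psi\in\cC$ satisfy $\EE\psi=0$ and $\EE\psi'^2<1$ under $\nu$. There are $1$-Lipschitz functions $F_d:\RR^d\to\RR$ with the following property. If real random variables $Y_d$ converge in law to $Y$, and $Z\sim\nu^{\otimes d}$ is independent of $Y_d$, then $F_d(Y_de+Z)$ converges in law to $(\EE\psi')\,Y+\xi$, where $\xi\sim\cN(0,\EE\psi^2)$ is independent of $Y$.
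\end{lemma}

\begin{proof}
Put $\phi(z)=d^{-1/2}\sum_i\psi(z_i)$ and $K=\sup|\psi''|$. The gradient of $\phi$ is $(K/\sqrt d)$-Lipschitz. Choose $\eta\in(0,1)$ with $\EE\psi'^2<(1-\eta)^2$, and let
\[
A_d=\{z:\ \|\nabla\phi(z)\|\le1-\eta,\ |\phi(z)|\le d^{1/4}\}.
\]
Take $z,z'\in A_d$ at distance $r$. If $r\ge2d^{1/4}$, then $|\phi(z)-\phi(z')|\le r$. Otherwise,
\[
|\phi(z)-\phi(z')|\le(1-\eta)r+\frac{Kr^2}{2\sqrt d}\le(1-\eta+Kd^{-1/4})\,r.
\]
So $\phi$ is $1$-Lipschitz on $A_d$ for large $d$. By McShane's theorem it agrees on $A_d$ with a $1$-Lipschitz function $F_d$ on $\RR^d$. Next,
\begin{align*}
\phi(Y_de+Z)&=\phi(Z)+Y_d\cdot\tfrac1d\textstyle\sum_i\psi'(Z_i)+O(KY_d^2/\sqrt d),\\
\|\nabla\phi(Y_de+Z)\|&=\big(\tfrac1d\textstyle\sum_i\psi'(Z_i)^2\big)^{1/2}+O(K|Y_d|/\sqrt d).
\end{align*}
By the central limit theorem and the law of large numbers, the first line has the stated limit. The second tends in probability to $(\EE\psi'^2)^{1/2}<1-\eta$. Hence $Y_de+Z\in A_d$ with probability tending to one, and $F_d$ may replace $\phi$.
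\end{proof}

\section{Privacy under arbitrary noise}

\subsection{Proof of Proposition \ref{prop:forms}}\label{sec:forms}
By continuity, it suffices to take $R>0$. Suppose that $s\in L^2(\nu)$ is $C^1$ with bounded derivative, and that $(1-Rs',s)$ is a Stein pair. Truncation and mollification show that $(s,s')\in\mathcal H$. It is then the representing element in Lemma \ref{lem:dual}, so $a=Rs'$ and $\Gamma=1/\EE s'$. For a law with density $p$, identity \eqref{eq:stein} holds if $\tau p$ is absolutely continuous on $\RR$, vanishes at infinity, and satisfies $(\tau p)'=-sp$.

\emph{Gaussian law.} Take $s(z)=z/(R+c^2)$. Then $\tau=c^2/(R+c^2)$ and $(\tau p)'=-sp$, so $\Gamma=R+c^2$.

\emph{Uniform law.} On $[-\omega,\omega]$ take
\[
s(z)=\frac{\sinh(z/\sqrt R)}{\sqrt R\,\cosh(\omega/\sqrt R)},
\]
and extend it to a $C_b^1$ function. Then $\tau=1-Rs'$ vanishes at $\pm\omega$, and $\tau'=-s$ between them. Also $\EE s'=s(\omega)/\omega$, which gives \eqref{eq:unif}.

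\emph{Laplace law.} By scaling, let $\beta=1$. Define $\theta>0$ by $R=\theta^2/(1+\theta)$, and take
\begin{equation}\label{eq:lappair}
s(z)=\operatorname{sgn}(z)\big(1-e^{-|z|/\theta}\big),\qquad a(z)=Rs'(z)=\frac{\theta}{1+\theta}\,e^{-|z|/\theta}.
\end{equation}
The function $\tau=1-a$ is continuous and even. For $z>0$ we have $(\tau p)'/p=\tau'-\tau=-s$, and $z<0$ follows by symmetry. Finally $\EE s'=1/(1+\theta)$. Thus $\Gamma=1+\theta$ and $\sqrt R=\sqrt\Gamma-1/\sqrt\Gamma$, which gives \eqref{eq:lap}. \qed

\subsection{Proof of Theorem \ref{thm:attain}}
For each $l$ choose $\psi_l$ as in Lemma \ref{lem:layer} for the law $\nu_l$, with $m_l:=\EE\psi_l'>0$. Let $\sigma_l$ be the resulting function $F_d$, and take $w_l=\kappa_le$ and $b_l=0$. Each $u_l$ is a scalar, and Assumption \ref{as:lip} holds.

Apply Lemma \ref{lem:layer} layer by layer. As $d\to\infty$, $u_L$ converges in law to the last term of the linear chain $u_l=m_l\kappa_lu_{l-1}+\xi_l$, with independent $\xi_l\sim\cN(0,\EE\psi_l^2)$. After dividing $\sigma_L$ by $\prod_lm_l\kappa_l$, the limit is $\cN(x,\tilde R_0)$, where
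\[
\tilde R_L=0,\qquad\tilde R_{l-1}=\frac{\EE\psi_l^2+\tilde R_l}{m_l^2\kappa_l^2}.
\]
Choose the $\psi_l$ in the order $l=L,\ldots,1$. Take a near-minimizer $\psi$ for $\Gamma_{\nu_l}(\tilde R_l)$ and center it, which does not increase the objective. Put $\psi_l=t\psi$, with $t$ slightly below $(\EE\psi'^2)^{-1/2}$. Then $\kappa_l^2\tilde R_{l-1}=\EE\psi^2+\tilde R_l/t^2$ is as close to $\Gamma_{\nu_l}(\tilde R_l)$ as we wish. The maps $\Gamma_{\nu_l}$ are continuous, so $\tilde R_0$ can be made arbitrarily close to $R_0$. \qed

\subsection{Proof of Theorem \ref{thm:fisher}}\label{sec:fisher}
\emph{Lower bound.} By Theorem \ref{thm:attain} and lower semicontinuity, for all $\Delta,\varepsilon>0$,
\[
\sup_h\cI(h)\ge\frac{4H^2\big(\cN(0,\tilde R),\cN(\Delta,\tilde R)\big)}{\Delta^2}\ge\frac8{\Delta^2}\Big(1-e^{-\Delta^2/(8(R_0+\varepsilon))}\Big).
\]
Let $\Delta\to0$ and then $\varepsilon\to0$.

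\emph{Upper bound.} We may assume $R_0>0$. If $R_{L-1}=0$, delete the last layer. This leaves $R_0$ unchanged, and $X_L$ is a post-processing of $X_{L-1}$. So we may assume $R_{L-1}>0$, and then $R_l>0$ for all $l<L$.

Let $(a_l,s_l)$ be given by Lemma \ref{lem:dual} for $\nu_l$ and $R_l$. Apply Lemma \ref{lem:score} with $\tau_l=1-a_l$ and $W_l=U_l$. Then $V_l=a_l(Z_l)\odot U_l$, and in particular $V_L=0$. The coordinates of $s_l(Z_l)$ are independent and centered, and $\|U_l\|\le\kappa_l\|V_{l-1}\|$. Reading $\|V_L\|^2/R_L$ as $0$, we obtain from \eqref{eq:dual} that
\begin{equation}\label{eq:energy}
\EE\Big[S_l^2+\frac{\|V_l\|^2}{R_l}\,\Big|\,\cF_{l-1}\Big]=S_{l-1}^2+\frac{\|U_l\|^2}{\Gamma_{\nu_l}(R_l)}\le S_{l-1}^2+\frac{\|V_{l-1}\|^2}{R_{l-1}}.
\end{equation}
Therefore $\EE S_L^2\le\|v\|^2/R_0$ at every input. Lemma \ref{lem:div}(i) gives $\cI(h)\le1/R_0$. \qed

\subsection{Proof of Proposition \ref{prop:affine}}
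Let $f_2(z)=Az+b$ with $\|A\|\le1$, and let $\xi\sim\cN(0,c^2I_{d_1})$ be independent of $Z_1$. Applying $f_2$ to $X_1+\xi$ and adding independent $\cN(0,c^2(I-AA^\top))$ noise reproduces the law of $X_2$. So we may assume $f_2=\mathrm{id}$.

The score in Section \ref{sec:fisher} is then $\sum_iU_{1,i}\eta_i$. Here $U_1$ is deterministic, and the $\eta_i=s(Z_{1,i})+a(Z_{1,i})\xi_i/c^2$ are i.i.d.\ and centered, with $\EE\eta_i^2=1/R_0$. Identity \eqref{eq:score} remains true with $\bar\eta_i=\EE[\eta_i\mid Z_{1,i}+\xi_i]$ in place of $\eta_i$. Thus $\cI(h)\le\EE\bar\eta_1^2$, a bound that depends only on $\nu_1$ and $c$.

Suppose $\EE\bar\eta_1^2=1/R_0$. Then $\eta_1=\bar\eta_1$, so the affine function $y\mapsto s(z)+a(z)(y-z)/c^2$ is the same for $\nu_1$-a.e.\ $z$. Hence $a$ is constant and $s(z)=a\,(z-m)/c^2$ for some $m$. By \eqref{eq:dual}, $0<a\le1$. Now \eqref{eq:stein} reads
\[
\EE[(Z-m)\psi(Z)]=c^2(1/a-1)\,\EE\psi'(Z).
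\]
By Stein's characterization, $\nu_1$ is Gaussian or a point mass. \qed

\section{Proof of Theorem \ref{thm:renyi}}
The lower bound follows from Theorem \ref{thm:attain}, lower semicontinuity, and the formula $\mathsf D_q(\cN(0,R)\|\cN(\Delta,R))=q\Delta^2/(2R)$.

For the upper bound, we claim that the Gaussian and Laplace pairs of Lemma \ref{lem:dual} satisfy an exponential form of \eqref{eq:dual}:
\begin{equation}\label{eq:exp}
\EE\exp\Big(y\,s(Z)+\frac{y^2a(Z)^2}{2R}\Big)\le\exp\Big(\frac{y^2}{2\Gamma_\nu(R)}\Big)\qquad\text{for all }y\in\RR.
\end{equation}
For the Gaussian law, $s$ is linear and $a$ is constant, so \eqref{eq:exp} is an equality. For the Laplace law, scale to $\beta=1$. If $R=0$, then $s=\operatorname{sgn}$, and \eqref{eq:exp} says $\cosh y\le e^{y^2/2}$.

If $R>0$, use \eqref{eq:lappair} and put $\chi=1/\Gamma=1/(1+\theta)$. The variable $t=e^{-|Z|/\theta}$ has density $\theta t^{\theta-1}$ on $(0,1)$ and is independent of $\operatorname{sgn}Z$. Also $a^2/R=\chi t^2$. So \eqref{eq:exp} is equivalent to
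\begin{equation}\label{eq:int}
\int_0^1\theta t^{\theta-1}\cosh\big(y(1-t)\big)\,E(t)\,dt\le1,\qquad E(t):=e^{-\chi y^2(1-t^2)/2}.
\end{equation}
Define
\[
F(t)=E(t)\Big[t^\theta\cosh\big(y(1-t)\big)+\chi y\,t^{\theta+1}\sinh\big(y(1-t)\big)\Big].
\]
Using $E'=\chi y^2tE$ and $\chi(\theta+1)=1$, we find
\[
F'(t)=E(t)\Big[\theta t^{\theta-1}\cosh\big(y(1-t)\big)+\chi^2y^3t^{\theta+2}\sinh\big(y(1-t)\big)\Big].
\]
The second term is nonnegative for either sign of $y$. Since $F(1)-F(0)=1$, this proves \eqref{eq:int}.

Now take $S_l$ and $V_l$ as in Section \ref{sec:fisher}, and fix $\lambda\in\RR$. Conditionally on $\cF_{l-1}$, apply \eqref{eq:exp} to each coordinate with $y=\lambda U_{l,i}$, and multiply. This gives
\[
\EE\Big[e^{\lambda S_l+\lambda^2\|V_l\|^2/(2R_l)}\,\Big|\,\cF_{l-1}\Big]\le e^{\lambda S_{l-1}+\lambda^2\|U_l\|^2/(2\Gamma_{\nu_l}(R_l))}\le e^{\lambda S_{l-1}+\lambda^2\|V_{l-1}\|^2/(2R_{l-1})}.
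\]
Hence $\EE e^{\lambda S_L}\le e^{\lambda^2\|v\|^2/(2R_0)}$, and Lemma \ref{lem:div}(ii) finishes the proof. \qed

\section{Proof of Theorem \ref{thm:deep}}
Let $\Lambda=\lim_{R\to\infty}(\Gamma_\nu(R)-R)$. If $\Lambda=0$, then $R_0=c^2$ at every depth. If $\Lambda>0$, concavity makes \eqref{eq:gain} positive for all $R>0$. The iterates of $\Gamma_\nu$ starting from $c^2$ then tend to infinity, and their increments tend to $\Lambda$. In both cases $R_0/L\to\Lambda$. It remains to show that $\Lambda=\sigma_*^2$.

\emph{Step 1: every Stein pair satisfies $(\EE\tau)^2\le\sigma_*^2\,\EE s^2$.}
Let $F(t)=\int_{(t,\infty)}s\,d\nu$, which is right-continuous with left limits. By \eqref{eq:stein} and Fubini's theorem, $\int\psi'\tau\,d\nu=\int\psi'F\,dt$ for all $\psi\in\cC$. So the measures $\tau\,d\nu$ and $F\,dt$ coincide. In particular,
\[
\EE\tau=\int F\,dt,\qquad F=\tau p\ \text{ a.e.},\qquad\int_{\{p>0\}}F^2/p\,dt\le\EE\tau^2<\infty.
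\]
Consequently, if $F(t)\ne0$, then $1/p$ is integrable just to the right of $t$. If $F(t-)\ne0$, it is integrable just to the left. In particular, $F$ vanishes outside the classes of positive length.

Let $I$ be such a class, and suppose it has a finite right endpoint $t$. If $t\in I$, then $1/p$ is not integrable just to the right of $t$, so $F(t)=0$. If $t\notin I$, then $1/p$ is not integrable just to the left, so $F(t-)=0$. Either way, $s$ has $\nu$-integral zero over the points to the right of $I$. By the symmetric argument and $\EE s=0$, the same holds to the left of $I$. Hence $\int_Is\,d\nu=0$, and Fubini's theorem gives
\[
\int_IF\,dt=\int_I(z-m)\,s(z)\,d\nu(z)\qquad\text{for every }m\in\RR.
\]
Choose the minimizing $m$ for each $I$, sum over $I$, and apply the Cauchy--Schwarz inequality.

\emph{Step 2: $\Lambda\le\sigma_*^2$.}
Let $R>0$. For the pair of Lemma \ref{lem:dual}, \eqref{eq:dual} gives
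\[
\EE\tau=\frac{\Gamma-R}{\Gamma},\qquad\EE s^2\le\frac1\Gamma-\frac{(\EE a)^2}{R}=\frac{\Gamma-R}{\Gamma^2}.
\]
Step 1 yields $\Gamma-R\le\sigma_*^2$.

\emph{Step 3: $\Lambda\ge\sigma_*^2$.}
By \eqref{eq:gain} there are $\psi_k\in\cC$ with $\EE\psi_k^2+k\,\EE(\psi_k'-1)^2\le\Lambda+1/k$. For $z<z'$ in the same class,
\[
|\psi_k(z')-\psi_k(z)-(z'-z)|^2\le\EE(\psi_k'-1)^2\int_z^{z'}\frac{dt}{p(t)}\longrightarrow0.
\]
Moreover,
\[
\EE\psi_k^2\ge\sum_I\frac1{2\nu(I)}\iint_{I\times I}\big(\psi_k(z')-\psi_k(z)\big)^2\,d\nu(z)\,d\nu(z').
\]
By Fatou's lemma, the lower limit of the right side is at least $\sigma_*^2$. \qed

\section{Proof of Theorem \ref{thm:width}}
By scaling, let $\omega=1$. Write $\Gamma$ for the map \eqref{eq:unif}, and put $\lambda=\log_2\log_2D\ge0$.

\subsection{Lower bound on $\Delta_*$}
Let $\bar R$ be the result of applying $\Gamma$ to $1/D$ a total of $n-1$ times. We first show that
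\begin{equation}\label{eq:tv}
\TV(P_x,P_{x'})\le\|x-x'\|/\sqrt{2\bar R}.
\end{equation}
Note that $\Gamma(R)\ge\sqrt R$. If $D=1/c$, then $R_{n-1}=\Gamma(c^2)\ge1/D$. So $R_0\ge\bar R$, and \eqref{eq:tv} follows from Theorem \ref{thm:fisher} and $\TV\le H$.

If $D=d$, regard $h$ as a post-processing of $X_n$. Let $\phi\in C_b^1$ with $|\phi|\le1/2$, and put $g(z)=\EE\phi(f_n(z)+Z_n)$. Integrating over the $i$th noise coordinate gives $|\EE\,\partial_i\phi(y+Z_n)|\le1/2$ for every $y$. Hence $g^2+\|\nabla g\|^2/d\le1/2$. Run the construction of Section \ref{sec:fisher} on the first $n-1$ layers, starting the recursion from the value $1/d$ at index $n-1$. By \eqref{eq:score}, the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
|\partial_v\EE g(X_{n-1})|^2\le\tfrac12\,\EE\big[S_{n-1}^2+d\,\|V_{n-1}\|^2\big]\le\|v\|^2/(2\bar R).
\]
Integrating along the segment from $x$ to $x'$ proves \eqref{eq:tv}.

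We now bound $\bar R$. After $j$ applications of $\Gamma$, the value is at least $D^{-2^{-j}}$. Thus $\sqrt{\bar R}\ge D^{-2^{-n}}$, and the value is at least $1/2$ after $\lceil\lambda\rceil$ applications. Each further application adds at least $\Gamma(1/2)-1/2>1/5$. If $n>\lceil\lambda\rceil$, it follows that
\[
\bar R\ge\tfrac12+\tfrac15\big(n-1-\lceil\lambda\rceil\big)\ge\tfrac15(n-\lambda).
\]
If $\lambda<n\le\lceil\lambda\rceil$, then $\bar R\ge D^{-2^{1-n}}\ge1/4\ge(n-\lambda)/5$. In all cases, therefore, $\rho\le(1+\sqrt5)\sqrt{\bar R}$. By \eqref{eq:tv}, $\Delta_*\ge\sqrt{\bar R/2}\ge\rho/5$.

\subsection{Upper bound on $\Delta_*$}
Let $B$ be a positive multiple of $8$. Put $t_l=2^{l+5}B^{-2^l}$ for $l\ge0$, and $m_l=B^{2^l}/16$ for $l\ge1$. For $l\ge1$, $m_l$ is an integer and
\[
t_l\le1,\qquad t_{l-1}/\sqrt{m_l}=2t_l,\qquad m_lt_l/2=2^l.
\]
The \emph{tower} of height $k$ maps a scalar $y_0$ to $y_k$ by
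\[
y_l=\max_{1\le i\le m_l}\big(y_{l-1}/\sqrt{m_l}-1+Z_{l,i}\big)_+,\qquad l=1,\ldots,k.
\]
Its weight vectors have norm one and its activations are $1$-Lipschitz. If $y_0\le0$, then $y_k\le0$ almost surely. If $y_{l-1}\ge t_{l-1}$, then $y_l\ge t_l$ as soon as some $Z_{l,i}\ge1-t_l$. This fails with probability $(1-t_l/2)^{m_l}\le e^{-2^l}$. So $y_0\ge t_0=32/B$ implies $y_k\ge t_k$, except with probability at most $\sum_{l\ge1}e^{-2^l}<0.155$.

We use towers with $B^{2^k}\le D$, or with $k=0$ and $B=8$. In both cases the widths are at most $d$, and $t_k\ge8c$. Let the output be $h=y_k+Z_L$, and test whether $h>t_k/2$. The Gaussian noise adds at most $\Phi(-4)<10^{-4}$ to each error probability.

\textbf{Case I: $D^{2^{-n}}\ge8$.} Take $k=n$, and let $B$ be the largest multiple of $8$ not exceeding $D^{2^{-n}}$. Then $B\ge D^{2^{-n}}/2$. For the inputs $0$ and $32/B$, the two error probabilities sum to less than $1/2$. Hence $\Delta_*\le64D^{-2^{-n}}$.

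\textbf{Case II: $D^{2^{-n}}<8$.} Take $B=8$ and $k=\max\{0,\lfloor\log_2\log_8D\rfloor\}$. Then $\lambda-3\le k<n$. Place $j=n-k$ scalar identity layers before the tower. Their total noise has variance $j/3$, so its modulus exceeds $\sqrt{2j}$ with probability at most $1/6$. For the inputs $-\sqrt{2j}$ and $4+\sqrt{2j}$, the two error probabilities sum to at most $1/3+0.155+2\cdot10^{-4}<1/2$. Hence
\[
\Delta_*\le7\sqrt j\le7\sqrt{(n-\lambda)_+}+7\sqrt3\le100\rho,
\]
where the last step uses $D^{-2^{-n}}>1/8$. \qed

\section{Proof of Theorem \ref{thm:gdp}}
We use a Stein pair whose score is exactly Gaussian. For $|z|<\omega$, let $\xi(z)=\Phi^{-1}((z+\omega)/(2\omega))$, so that $\xi(Z)\sim\cN(0,1)$. Put
\[
\tau=\sqrt2\,e^{-\xi^2/2},\qquad s=\sqrt\pi\,\xi/\omega.
\]
Then $\tau'=-s$ and $\tau(\pm\omega)=0$, so this is a Stein pair. Also $0\le\tau\le\sqrt2$ and $\EE\tau=1$.

Let $\|v\|=1$, $\theta=1/((1-\gamma)n)$ and $\lambda=\gamma/\theta$. In the hidden layers, apply Lemma \ref{lem:score} with this pair and
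\[
W_l=\varepsilon_lU_l,\qquad\varepsilon_l=\min\{\gamma,\ \theta/\|U_l\|\}.
\]
In the last layer use the pair $(1,z/c^2)$ and $W_L=U_L$. Then $V_L=0$ and $S_L=S_n+\langle Z_L,U_L\rangle/c^2$.

\emph{Step 1: little of the change reaches the last layer.}
Let $Q(r)=\sinh^2(\lambda r)$, which is an increasing convex function of $r^2$. Condition on $\cF_{l-1}$, and suppose $r=\|U_l\|>0$. Then $\|V_l\|^2$ is the average of the numbers $r^2(1-\varepsilon_l\tau(Z_{l,i}))^2$, with weights $U_{l,i}^2/r^2$. On $(0,r]$ we have $(\log Q)'\ge2\max\{\lambda,1/r\}$. Also $\varepsilon_lr\max\{\lambda,1/r\}=\gamma$ and $\varepsilon_l\tau<1$. Jensen's inequality, these facts, and Hoeffding's lemma give in turn
\[
\EE[Q(\|V_l\|)\mid\cF_{l-1}]\le\EE_\tau\,Q(r-\varepsilon_lr\tau)\le Q(r)\,\EE e^{-2\gamma\tau}\le Q(\|V_{l-1}\|)\,e^{-2\gamma+\gamma^2}.
\]
The resulting bound is trivial when $r=0$. Since $\lambda=\gamma(1-\gamma)n$,
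\[
\lambda^2\,\EE\|V_n\|^2\le\EE\,Q(\|V_n\|)\le\tfrac14e^{2\lambda-(2\gamma-\gamma^2)n}=\tfrac14e^{-\gamma^2n}.
\]
As $2\lambda\ge\gamma n$, we get $\EE\|V_n\|\le e^{-\gamma^2n/2}/(\gamma n)$. For $0\le\phi\le1$ it follows that
\begin{equation}\label{eq:rest}
\Delta\,\EE\big[\phi(X_L)\langle Z_L,U_L\rangle/c^2\big]\le\frac{\Delta\,\EE\|V_n\|}{c\sqrt{2\pi}}<\delta.
\end{equation}

\emph{Step 2: the hidden score can be completed to a Gaussian.}
Let $\zeta_1,\ldots,\zeta_n$ be standard normal variables, independent of each other and of the network. Put
\[
S'=S_n+\frac{\sqrt\pi}{\omega}\sum_{l=1}^n\sqrt{\theta^2-\|W_l\|^2}\ \zeta_l.
\]
Given the past, each of the $n$ increments of $S'$ has law $\cN(0,\pi\theta^2/\omega^2)$. Hence $\Delta S'\sim\cN(0,\mu^2)$. Moreover $\EE[\phi(X_L)S']=\EE[\phi(X_L)S_n]$. Among $[0,1]$-valued variables with a given mean, the expected product with $S'$ is largest for the indicator of an upper tail of $S'$. So, with $\mathsf J=\Phi'\circ\Phi^{-1}$ and $\mathsf J(0)=\mathsf J(1)=0$,
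\begin{equation}\label{eq:np}
\Delta\,\EE[\phi(X_L)S_n]\le\mu\,\mathsf J\big(\EE\phi(X_L)\big).
\end{equation}

\emph{Step 3: integration.}
Let $\phi\in C_b^1$ take values in $[0,1]$, and let $m(t)=\EE\phi(X_L)$ at the input $x+t(x'-x)$. By \eqref{eq:score}, \eqref{eq:rest} and \eqref{eq:np},
\[
m'<\mu\,\mathsf J(m)+\delta.
\]
Suppose $m(0)+\delta<1$. The function $y(t)=\Phi(\Phi^{-1}(m(0)+\delta)+\mu t)$ solves $y'=\mu\,\mathsf J(y)$. Let $t_*\in[0,1]$ minimize $|y-1/2|$, and put $\bar m(t)=y(t)+\delta(t-t_*)$. Then $\bar m(0)\ge m(0)$, and $\bar m(t)$ is at least as far from $1/2$ as $y(t)$ is.

The function $\mathsf J$ decreases with the distance from $1/2$. So wherever $m=\bar m$, we have $m'<\mu\,\mathsf J(y)+\delta=\bar m'$. It follows that $m(1)\le\bar m(1)\le y(1)+\delta$, that is,
\[
1-m(1)\ge G_\mu\big(m(0)+\delta\big)-\delta.
\]
This is trivially true when $m(0)+\delta\ge1$. Both sides are continuous in $m(0)$ and $m(1)$, so the inequality extends to all Borel tests and all Lipschitz layers. Since $G_\mu$ is nonincreasing, the theorem follows. \qed

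\end{document}
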